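# Adaptive Continuous-Time Linear Quadratic Gaussian Control with Jumping Parameters: The Critical Dwell Times

Claude

*Autonomous unpublished manuscript*

**Abstract**—A fully observed linear stochastic system with $n$ states and $m$ inputs is considered. Its matrices $(A,B)$ are unknown and jump at unknown times that are at least $\tau$ apart. The cost has identity weights. It is known only that $\|A\|,\|B\|\le1$ and that the Riccati solution of each frozen system is at most $\kappa I$. One sampled-data controller is shown to stabilize all such systems when $\tau\ge C\kappa\log\kappa$, whatever the dimensions. For large $\kappa$ and $n\ge\kappa\log\kappa$, this order is necessary even if the parameters are known. If the noise covariance and $\tau$ are also known, the excess ergodic cost can be made at most $(\kappa m)^{C\kappa}(n+m)^3\tau^{-1/3}$, up to logarithms. For large $\kappa$, $m\ge\kappa^6$, $\kappa m\le n\le m^2$ and identity noise covariance, a lower bound shows that the dwell time needed for near optimality is $m^{\Theta(\kappa)}$. For constant parameters and fixed $\kappa$, the regret is polynomial in the dimensions without an initial stabilizing gain, which is impossible in discrete time.

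**Index Terms**—Adaptive control, dwell time, linear-quadratic-Gaussian, lower bounds, regret, time-varying systems.

## I. INTRODUCTION

Duncan, Guo and Pasik-Duncan [5] solved the continuous-time adaptive linear-quadratic-Gaussian (LQG) problem for a constant unknown pair $(A,B)$, with no condition on the noise matrix. They named time-varying parameters as an important direction for further work. Convergence of estimates is of little help in that problem, because a learning transient recurs after every change. It is necessary to know how long this transient must last and how much it must cost.

In discrete time the answer is discouraging. Chen and Hazan [3] gave noise-free systems, with $B=I$ and with $A$ and the Riccati solution bounded by absolute constants, on which every controller incurs a cost $2^{\Omega(n)}$ in the first $n/8$ steps. Tsiamis et al. [14] found further difficulties that are exponential in the controllability index. Most finite-time results therefore assume that stabilizing gains are supplied, as in the treatment of time-varying systems in [11].

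In continuous time, the assumptions of [5] were weakened to stabilizability and detectability in [10]. Square-root regret is obtained in [7], and stabilization and regulation of a completely unknown system are studied in [9]. These papers concern constant parameters. Stabilization under unobserved switching among finitely many modes is studied in [6] and [8].

In this paper the parameters may jump anywhere in a class that is described by one number, a bound $\kappa$ on the Riccati solution. Neither controllability nor a stabilizing gain is assumed. Two critical time scales are found, which are sharp in the ranges of dimensions stated in Section II-E.

1. *Stability* requires a time of order $\kappa\log\kappa$ between jumps. This time does not depend on the dimensions, and it has the same order as for a controller that knows the parameters.
2. *Near optimality* requires a time $m^{\Theta(\kappa)}$ between jumps. Thus the cost of a jump is polynomial in the number of inputs, and the degree of the polynomial is proportional to the Riccati bound.

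The stabilizing controller never estimates $A$. It measures only $A^jB$ and $A^jx$ for $j=O(\kappa)$, where $x$ is the current state, and these quantities suffice to halve the state. The alternation of a short estimation phase, based on fast samples, with a control phase is due to Miller [12], [13]; see also [15] for changing plants. There the number of estimated quantities grows with the order of the plant. The new points here are that a depth $O(\kappa)$ suffices in every dimension, and that no controller can avoid the resulting cost.

Near optimality is obtained by combining this controller with the optimistic least-squares method of Abbasi-Yadkori and Szepesvári [1]. The lower bound uses the rotation-invariance argument for matrix-vector queries [2], [3], together with a reduction of continuous observation to finitely many queries.

Section II describes the controllers and states three theorems, which are proved in Sections III–V. Section VI lists some limitations, and the Appendix verifies two standard facts.

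## II. CONTROLLER DESIGN AND MAIN RESULTS

### A. The Optimal LQG Control and the Class of Systems

Consider

$$dX(t)=A(t)X(t)\,dt+B(t)U(t)\,dt+D\,dW(t),\qquad X(0)=x_0,\tag{1}$$

where $X(t)\in\mathbb R^n$, $U(t)\in\mathbb R^m$, $x_0$ is deterministic, and $(W(t),\mathcal F_t)$ is a standard Wiener process. The matrix $D$ satisfies $\|D\|\le1$ and may be singular or zero. Let $\varphi=(X^T,U^T)^T$, $d=n+m$ and $\theta=[A\ B]$. The cost on $[s,t]$ is

$$I(s,t)=\int_s^t|\varphi(v)|^2\,dv.\tag{2}$$

For a stabilizable $\theta$, let $S=S(\theta)$ be the positive solution of

$$A^TS+SA-SBB^TS+I=0.\tag{3}$$

The optimal gain is $K(\theta)=-B^TS$, and the optimal ergodic cost is $J(\theta)=\operatorname{tr}(D^TSD)$.

*Definition 1:* For an integer $\kappa\ge2$, $\mathcal C_\kappa$ is the set of stabilizable pairs with $\|A\|\le1$, $\|B\|\le1$ and $S(\theta)\le\kappa I$. The family $\mathcal P(\kappa,\tau)$ consists of the deterministic, right-continuous, piecewise constant paths in $\mathcal C_\kappa$ whose jump times are at least $\tau$ apart.

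Positive definite weights are reduced to (2) by changes of coordinates. After a change of time scale, every compact set of stabilizable pairs lies in some $\mathcal C_\kappa$. The number $\kappa$ is assumed to be known.

The set $\mathcal C_\kappa$ is compact. For its elements $J\le n\kappa$, and $F=A+BK$ satisfies

$$F^TS+SF=-I-K^TK,\qquad \|K\|^2\le3\kappa,\qquad \|e^{tF}\|^2\le3\kappa e^{-t/\kappa}\tag{4}$$

(see the Appendix).

A *controller* is a nonanticipative measurable functional of the state path and of an independent random seed. For each parameter path the closed loop is required to have a nonexplosive weak solution with locally square integrable input, and uniqueness in law is required up to every stopping time. No restriction is placed on the bandwidth or the amplitude of the input. The *excess ergodic cost* is

$$\mathcal R=\limsup_{T\to\infty}\frac1T\Big[I(0,T)-\int_0^TJ(\theta(t))\,dt\Big].\tag{5}$$

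*Remark 1:* When jumps are rare, the benchmark in (5) is essentially the best mean cost for a known path. Indeed, let $P(t)$ be the value matrix of the noise-free problem with horizon $t$. An optimal trajectory from a unit vector has $|X|^2\le\kappa/t$ at some time. Switching to $K$ at that time gives $S-P(t)\le\min(\kappa,\kappa^2/t)I$. Hence on an interval of constancy of length $l$, every control has expected cost at least
$$\int_0^l\operatorname{tr}(D^TP(t)D)\,dt\ge lJ-n\kappa^2\big(1+\log(1+l)\big).$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. Let
$$G=(\kappa m)^{C_0\kappa},\qquad \tau_0=130\kappa\log_2(250\kappa),$$
where $C_0$ is a sufficiently large absolute constant.

### B. The Probing Stage

The stabilizing controller, called the *regulator*, runs in consecutive cycles. Each cycle has a probing stage and a steering stage. Set

$$k=400\kappa,\qquad q=2k+1,\qquad h=\frac1{4(m+1)q},\qquad N=\frac{64\kappa}{h}.\tag{6}$$

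The input is constant on sampling intervals of length $h$.

Let a cycle begin at $t_0$, and put $\rho=|X(t_0)|$ and $X_i=X(t_0+ih)$. The probing stage has length $1/4$ and consists of $m+1$ blocks of $q$ sampling intervals. For $r=1,\dots,m$, the input on the interval with index $rq-1$ is $\rho e_r$, where $e_r$ is the $r$th coordinate vector. Otherwise the input is zero. If $\rho=0$, the cycle ends after this stage.

If $\rho>0$, compute for $0\le r\le m$

$$
\begin{aligned}
a_{r,j}&=h^{-j}\sum_{i=0}^j(-1)^{j-i}\binom jiX_{rq+i},&&0\le j\le2k,\\
b_{r,j}&=\sum_{i=0}^k\binom qi h^i\,a_{r,i+j},&&0\le j\le k.
\end{aligned}\tag{7}
$$

The vectors $a_{r,j}$ are difference quotients in block $r$, and the vectors $b_{r,j}$ extrapolate them to the next block. For $0\le j\le k$, define an $n\times m$ matrix $M_j$ and a vector $\xi_j$ by

$$M_je_r=\frac{a_{r,j}-b_{r-1,j}}{h\rho}\quad(1\le r\le m),\qquad \xi_j=b_{m,j}.\tag{8}$$

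### C. The Steering Stage

For a sequence $u=(u_0,\dots,u_{N-1})$, write $\|u\|_h^2=h\sum_{i<N}|u_i|^2$. The predicted response to the input $u$ is

$$\hat x_i(u)=\sum_{j=0}^kh^j\Big[\binom ij\xi_j+h\sum_{l=0}^{i-1}\binom{i-1-l}{j}M_ju_l\Big].\tag{9}$$

Let $\hat u$ be the solution of least norm of the convex problem

$$\text{minimize }\|\hat x(u)\|_h\quad\text{subject to}\quad\|u\|_h^2\le8\kappa\rho^2.\tag{10}$$

The inputs $\hat u_0,\hat u_1,\dots$ are applied from time $t_0+1/4$. With $X_i'=X(t_0+1/4+ih)$, the cycle ends at the first $i\ge0$ for which
$$|X_i'|\le\rho/2,\qquad\text{or}\qquad|X_i'|>120\kappa\rho,\qquad\text{or}\qquad i=N.$$

The next cycle begins at once and retains no data. The regulator uses neither $D$ nor $\tau$.

### D. The Optimistic Control

For near optimality, $DD^T$ is assumed to be known. Time is divided into windows of integer length, and all data are discarded at the start of each window. For a window $[s,s+H]$, set

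$$L=\log(GdH),\qquad R_1=16G\sqrt{nL},\qquad R_2=G^2d\sqrt L,\qquad\beta=7d\sqrt L.\tag{11}$$

The window consists of *regulation phases* and *episodes*. With $\chi$ the indicator of the episodes, the least-squares estimate is

$$V(t)=I+\int_s^t\chi\varphi\varphi^Tdv,\qquad\hat\theta(t)=\Big(\int_s^t\chi\,dX\,\varphi^T\Big)V(t)^{-1}.\tag{12}$$

The following steps are carried out until the window ends.

1. Start the regulator and run it until $|X|\le R_1$. This phase may be empty.
2. At the current time $t$, choose measurably a minimizer $\theta'$ of $J$ on the compact set
$$\{\vartheta\in\mathcal C_\kappa:\ \|(\vartheta-\hat\theta(t))V(t)^{1/2}\|_F\le\beta\}.\tag{13}$$
If this set is empty, take $\theta'=[-I\ 0]$.
3. Run an episode with $U=K(\theta')X$ until $|X|=R_2$ or $\det V$ has doubled. In the first case, run the regulator for the rest of the window. Otherwise return to step 1.

Only finitely many decisions are made in bounded time, and (1) is linear between them. Thus both controllers give unique strong solutions.

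### E. The Main Results

The first theorem gives the dwell time for stability.

**Theorem 1:**

1) For all $n,m$ and every path in $\mathcal P(\kappa,\tau_0)$, the regulator gives
$$\limsup_{T\to\infty}\frac{I(0,T)}T\le(\kappa m)^{C\kappa}\operatorname{tr}(DD^T)\quad\text{a.s.}$$
If $D=0$, then $|X(t)|\le C\kappa^2e^{-t/(200\kappa)}|x_0|$.

2) Let $\kappa\ge C$, $n\ge\kappa\log\kappa$, $\tau\le c\kappa\log\kappa$ and $x_0\ne0$. There is a path in $\mathcal P(\kappa,\tau)$ on which $I(0,T)/T\to\infty$ a.s. for every control, including controls that know the path.

The second theorem bounds the loss relative to known parameters.

**Theorem 2:** Let $DD^T$ be known. With suitable window lengths, the optimistic control has the following properties.

1) Given an integer $T\ge1$, for every constant $\theta\in\mathcal C_\kappa$,
$$E\,I(0,T)-TJ(\theta)\le C\kappa^5|x_0|^2+(\kappa m)^{C\kappa}d^3\log^2(dT)+C\kappa^{5/2}d^2\sqrt T\log(\kappa dT).$$

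2) Given $\tau\ge\tau_0$, for every path in $\mathcal P(\kappa,\tau)$,
$$\mathcal R\le(\kappa m)^{C\kappa}d^3\,\tau^{-1/3}\log^2(d\tau)\quad\text{a.s.}$$

3) Given a positive function $g(T)=o(T)$, one has $\mathcal R\le0$ a.s. for every path in $\mathcal P(\kappa,\tau_0)$ that has $O(g(T))$ jumps in $[0,T]$.

The third theorem shows that an exponent proportional to $\kappa$ is necessary.

**Theorem 3:** Let $\kappa\ge1000$, $m\ge\kappa^6$, $n\ge\kappa m$, $D=I$ and $T_0=\kappa^2\log m$. The following hold for every controller and every $x_0$.

1) For some constant $\theta\in\mathcal C_\kappa$, $I(0,T_0)\ge m^{\kappa/2000}$ with probability at least $3/4$.

2) For each $\tau>0$ there is a path in $\mathcal P(\kappa,\tau)$ such that, with probability at least $1/2$,
$$\limsup_{T\to\infty}\frac{I(0,T)}T\ge\frac{m^{\kappa/2000}}{2\max(\tau,T_0)}.$$

Let $\tau_{\rm stab}$ be the infimum of the $\tau$ for which one controller gives $\mathcal R<\infty$ a.s. on every path in $\mathcal P(\kappa,\tau)$. Define $\tau_{\rm opt}$ in the same way with $\mathcal R\le1$.

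**Corollary 1:** If $\kappa\ge C$, $m\ge\kappa^6$, $\kappa m\le n\le m^2$, $D=I$ and $x_0\ne0$, then
$$c\kappa\log\kappa\le\tau_{\rm stab}\le C\kappa\log\kappa,\qquad m^{c\kappa}\le\tau_{\rm opt}\le m^{C\kappa}.$$

*Proof:* The first pair of bounds is Theorem 1, and the last bound follows from Theorem 2-2). If $\kappa\ge16000$ and $\tau\le m^{\kappa/4000}$, then Theorem 3-2) gives $\mathcal R\ge m^4/2-n\kappa>1$ with probability at least $1/2$. □

## III. PROOF OF THEOREM 1

The three lemmas of this section are deterministic. In them $DW$ may be replaced by any continuous path $Z$. For a cycle that begins at $t_0$, let $\omega$ be the supremum of $|Z(t)-Z(t_0)|$ over the cycle. Let $\Gamma=h^{-4k}$, so that $\Gamma\le(\kappa m)^{C\kappa}$.

Suppose that $\theta$ is constant in the interior of a cycle. By causality, $\theta$ and $Z$ may be frozen after the cycle without changing it. For any input, $X=\bar x+\eta$, where $\bar x$ is the noise-free response from $X(t_0)$. Gronwall's inequality gives

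$$|\eta(t)|\le e^{t-t_0}\omega.\tag{14}$$

The samples of $\bar x$ satisfy $\bar x_{i+1}=\Phi\bar x_i+hB_hu_i$, where
$$\Phi=e^{hA}=I+hA_h,\qquad B_h=\frac1h\int_0^he^{vA}B\,dv,\qquad\|A_h\|,\|B_h\|\le2.$$
Put $y_r=\bar x(t_0+rqh)$ for $0\le r\le m+1$. Then $|y_r|\le e^{1/4}(1+2mh)\rho\le2\rho$.

**Lemma 1:** If $\theta$ is constant in the cycle, $\rho>0$ and $\rho\ge\Gamma\omega$, then for $0\le j\le k$,
$$\|M_j-A_h^jB_h\|\le e^{-k},\qquad|\xi_j-A_h^jy_{m+1}|\le e^{-k}\rho.$$

*Proof:* The noise-free samples in block $r$ are $\Phi^iy_r$, $0\le i\le2k$. Since $\Phi-I=hA_h$, (14) gives
$$|a_{r,j}-A_h^jy_r|\le2(2/h)^{2k}\omega.$$
In the expansion $A_h^j\Phi^qy_r=\sum_i\binom qih^iA_h^{i+j}y_r$, the terms with $i>k$ have total norm at most
$$2^q(2h)^{k+1}2^k\cdot2\rho=8h(16h)^k\rho.$$
Also $\sum_i\binom qih^i\le2$. Therefore
$$|b_{r,j}-A_h^j\Phi^qy_r|\le8h(16h)^k\rho+4(2/h)^{2k}\omega.$$

The hypothesis implies $6(2/h)^{2k}\omega\le h(16h)^k\rho$. Moreover,
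$$y_r=\Phi^qy_{r-1}+h\rho B_he_r\quad(1\le r\le m),\qquad y_{m+1}=\Phi^qy_m.$$
Thus each column of $M_j-A_h^jB_h$ has norm at most $9(16h)^k$, and the error in $\xi_j$ is at most $9h(16h)^k\rho$. Finally, $16h\le1/(200m)$ gives $9\sqrt m(16h)^k\le e^{-k}$. □

**Lemma 2:** Every cycle has length between $1/4$ and $65\kappa$. Whatever the jumps of $\theta$, on the cycle

$$\sup|X|\le125\kappa(\rho+\omega),\qquad\int|U|^2dt\le9\kappa\rho^2.\tag{15}$$

If $\theta$ is constant in the cycle and $\rho\ge\Gamma\omega$, then the cycle ends with $|X|\le\rho/2$.

*Proof:* The bounds on the length and the input follow from the construction. For $v\le t$ in the cycle,
$$|X(t)|\le e^{t-v}\Big(|X(v)|+\int_v^t|U|+2\omega\Big).$$
This bounds $|X|$ by $2\rho+3\omega$ during probing. A steering interval is executed only if $|X_i'|\le120\kappa\rho$, and $h|\hat u_i|\le\sqrt{8\kappa h}\,\rho\le\rho$. This proves (15).

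For the last assertion it may be assumed that $\rho>0$. Let $\bar x_i(u)$ be the noise-free response from $y_{m+1}$.

First, a good input exists. Let $x^+=\Phi x+hB_hKx$ and $\phi=(x,Kx)$. Then
$$|x^+-x-hFx|\le\sqrt2h^2|\phi|,\qquad|x^+-x|\le2\sqrt2h|\phi|.$$
By (4),
$$(x^+)^TSx^+-x^TSx\le-h(1-11\kappa h)|\phi|^2\le-\tfrac h2|\phi|^2.$$
The input $u^*$ generated by this sampled feedback therefore satisfies

$$\|\bar x(u^*)\|_h^2+\|u^*\|_h^2\le2\kappa|y_{m+1}|^2\le8\kappa\rho^2.\tag{16}$$

Next, the prediction is accurate. For $i\le N$,
$$\sum_{j>k}\binom ij(2h)^j\le\sum_{j>k}\frac{(128\kappa)^j}{j!}\le e^{128e\kappa-k}\le e^{-52\kappa},\qquad\sum_{j\le k}\binom ijh^j\le e^{64\kappa}.$$
By Lemma 1, the approximations of $\Phi^iy_{m+1}$ and $\Phi^iB_h$ used in (9) have errors at most $3e^{-52\kappa}\rho$ and $3e^{-52\kappa}$, respectively. Every $u$ that is feasible in (10) has $h\sum|u_l|\le23\kappa\rho$, so
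$$|\hat x_i(u)-\bar x_i(u)|\le3e^{-52\kappa}(1+23\kappa)\rho\le\rho/32.$$
Also $|\eta|\le e^{65\kappa}\rho/\Gamma\le\rho/32$. A sequence bounded by $\rho/32$ has $\|\cdot\|_h$-norm at most $\sqrt\kappa\rho/4$.

Consider now the trajectory that would result from applying all of $\hat u$. By (16) and the minimality of $\hat u$, both $\|\bar x(\hat u)\|_h$ and $\|X'\|_h$ are at most $(\sqrt8+1)\sqrt\kappa\rho\le4\sqrt\kappa\rho$. Since $Nh=64\kappa$, some $i<N$ has $|X_i'|\le\rho/2$. Furthermore,
$$|\bar x_i(\hat u)|\le2\rho+2h\sum_{l<N}\big(|\bar x_l(\hat u)|+|\hat u_l|\big)\le2\rho+112\kappa\rho.$$
Hence the threshold $120\kappa\rho$ is not exceeded, and the cycle ends by the first stopping rule. □

For integers $j\ge0$, let $\omega_j=\sup_{0\le v\le1}|Z(j+v)-Z(j)|$.

**Lemma 3:** Let the path belong to $\mathcal P(\kappa,\tau_0)$, and let the regulator be started at time $s$. For $t>s$, with $j$ ranging over $\lfloor s\rfloor\le j<t$,

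$$|X(t)|\le C\kappa^2e^{-(t-s)/(200\kappa)}|X(s)|+G\max_j\omega_j,\tag{17}$$

$$I(s,t)\le C\kappa^5|X(s)|^2+G\sum_j\omega_j^2.\tag{18}$$

*Proof:* Freeze $Z$ after time $t$. Let $\rho_i$ and $\omega^{(i)}$ refer to cycle $i=0,1,\dots$, and put $\Lambda=125\kappa$. By Lemma 2,
$$\rho_{i+1}\le\alpha_i\rho_i+2\Lambda\Gamma\omega^{(i)},$$
where $\alpha_i=\Lambda$ if the interior of the cycle contains a jump and $\alpha_i=1/2$ otherwise.

Among $l$ consecutive cycles at most $1+65\kappa l/\tau_0$ contain a jump. The product of their factors is thus at most
$$2^{-l}(2\Lambda)^{1+65\kappa l/\tau_0}=2\Lambda\,2^{-l/2}.$$
Consequently

$$\rho_i\le2\Lambda2^{-i/2}\rho_0+4\Lambda^2\Gamma\sum_{l<i}2^{-(i-1-l)/2}\omega^{(l)}.\tag{19}$$

A cycle meets at most $67\kappa$ of the intervals $[j,j+1]$, and $\omega^{(i)}$ is at most twice the sum of the corresponding $\omega_j$. Each of these intervals meets at most six cycles. Hence
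$$\max_i\omega^{(i)}\le C\kappa\max_j\omega_j,\qquad\sum_i(\omega^{(i)})^2\le C\kappa\sum_j\omega_j^2.$$

If $t$ lies in cycle $i$, then $t-s\le65\kappa(i+1)$. So (15) and (19) give (17).

By (15), cycle $i$ costs at most $C\kappa^3(\rho_i^2+(\omega^{(i)})^2)$. Young's convolution inequality applied to (19) gives
$$\sum_i\rho_i^2\le C\kappa^2\rho_0^2+C\kappa^4\Gamma^2\sum_i(\omega^{(i)})^2.$$
This proves (18), because $G\ge C\kappa^8\Gamma^2$ when $C_0$ is large. □

*Proof of Theorem 1:* For $Z=DW$ the $\omega_j$ are independent and identically distributed, and $E\omega_j^2\le4\operatorname{tr}(DD^T)$ by Doob's inequality. Assertion 1) follows from Lemma 3 and the strong law of large numbers.

For 2), a damped delay line followed by an amplifier is used. Let $b$ be the largest integer with $26\cdot4^b\le\kappa$, and put $\gamma=4^{-b}$ and $\ell=b\,4^{b-1}$. In the time variable $v=t/4$, consider
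$$\dot z_1=-(1+\gamma)z_1,\qquad\dot z_j=w_jz_{j-1}-(1+\gamma)z_j\quad(2\le j\le\ell+b),$$
where $w_j=1$ for $j\le\ell$ and $w_j=2$ for $j>\ell$. Since $\ell+b\le\kappa\log\kappa$, decoupled coordinates with $dz/dt=-z$ can be added to reach dimension $n$. The resulting matrix $A$ has norm at most one. Take $B=0$.

Let the initial state be a unit vector. The function $f=\sum_{j\le\ell}z_j^2$ satisfies $\dot f\le-2\gamma f-z_\ell^2$. Hence $\int f\,dv\le4^b/2$ and $\|z_\ell\|_{L^2}\le1$. For $j>\ell$, $\|z_j\|_{L^2}\le1+2\|z_{j-1}\|_{L^2}$, which gives $\|z_{\ell+i}\|_{L^2}\le2^{i+1}-1$. The total cost in the time $t$ is therefore at most $26\cdot4^b$, and $[A\ 0]\in\mathcal C_\kappa$.

Let $p=\lfloor\sqrt\ell\rfloor$, and let $z^*$ be the unit vector whose first $p$ coordinates equal $p^{-1/2}$. Starting from $z^*$, at $v=\ell+b$,
$$z_{\ell+b}(v)=e^{-\gamma v}\,2^b\,p^{-1/2}\,P(v-p\le\Pi\le v-1),$$
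where $\Pi$ is Poisson with mean $v$. By the central limit theorem the probability exceeds $1/3$ for large $b$. The right side is then at least $c\,b^{-1/4}(\sqrt2e^{-1/4})^b$, which tends to infinity. Thus, for large $\kappa$,
$$|e^{t_*A}z^*|\ge2,\qquad t_*=4(\ell+b)\ge c\kappa\log\kappa.$$

On $[it_*,(i+1)t_*)$ use the matrix $O_iAO_i^T$, where the deterministic orthogonal matrix $O_i$ maps $z^*$ to the direction of $EX(it_*)$. Then $|EX(it_*)|\ge2^i|x_0|$.

A scalar Gaussian variable with mean $\mu>0$ and any variance lies in $[-a,a]$ with probability at most $Ca/\mu$ when $a\le\mu/2$. By the Borel–Cantelli lemma, $|X(it_*)|\ge2^{i/2}$ eventually a.s. Finally, $|X(t)|\le e|X(v)|+O(t)$ for $v\in[t-1,t]$ a.s., so $I(0,T)$ grows exponentially. Since $B=0$, this holds for every control. □

*Remark 2:* Small variations between the jumps are also tolerated. Add to $\theta(t)$ a measurable perturbation $\Delta(t)$ with $\|\Delta(t)\|^2\le1/(4G)$, and apply (18) with $Z=DW+\int\Delta\varphi$. For integer $T$ the new term is at most $I(0,T)/2$. So (18) on $[0,T]$ persists with its constants multiplied by four.

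## IV. PROOF OF THEOREM 2

The following inequality is a form of the method of mixtures [4]. Its proof is recalled in the Appendix.

**Lemma 4:** Let $M$ be a continuous vector local martingale with $M(0)=0$. Let $V$ be continuous and adapted, with $V(0)=I$ and $V-\langle M\rangle$ nondecreasing. For $y>0$, with probability at least $1-e^{-y}$,
$$M(t)^TV(t)^{-1}M(t)\le\log\det V(t)+2y\quad\text{for all }t.$$

In the next lemma the constants $C$ do not depend on $C_0$. Factors $C\kappa^p$ with fixed $p$ can therefore be bounded by $G$.

**Lemma 5:** There is an integer $H_*\le C\kappa\log\kappa$ with the following property. For every path in $\mathcal P(\kappa,\tau_0)$ and every window $[s,s+H]$, there is an $\mathcal F_{s+H}$-measurable $\Psi\ge0$ such that

$$I(s,s+H)-\int_s^{s+H}J(\theta(t))\,dt\le C\kappa^5|X(s)|^2+\Psi,\tag{20}$$

$$\kappa^5|X(s+H)|^2\le\tfrac12\kappa^5|X(s)|^2+\Psi\qquad\text{if }H\ge H_*,\tag{21}$$

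$$E[\Psi^2\mid\mathcal F_s]^{1/2}\le G^6d^3L^2H.\tag{22}$$

If $\theta$ is constant in the window, then also

$$E[\Psi\mid\mathcal F_s]\le G^6d^3L^2+C\kappa^{3/2}d^2L\sqrt H.\tag{23}$$

*Proof:* All probabilities are conditional on $\mathcal F_s$, and $j$ ranges over $s\le j<s+H$.

*Step 1: Bounds for every window.* During episodes $|\varphi|^2\le4\kappa R_2^2$. With $Y=\int_s^{s+H}\chi|\varphi|^2dt$, it follows that
$$V\le e^{6L}I,\qquad1+4\kappa^2Y\le e^{6L}.$$
Thus there are at most $10dL$ episodes and $11dL$ regulation phases. Each phase except the first starts with $|X|\le R_2$. By (18),

$$I(s,s+H)\le C\kappa^5|X(s)|^2+\Xi,\qquad\Xi=C\kappa^5dLR_2^2H+11dLG\sum_j\omega_j^2.\tag{24}$$

Choose $H_*$ so that the coefficient of $|X(s)|$ in (17) is at most $1/2$ when $t-s\ge H_*$. The window ends in an episode, in the first phase, or in a later phase. In each case, for $H\ge H_*$,

$$|X(s+H)|\le\tfrac12|X(s)|+\Xi',\qquad\Xi'=C\kappa^2R_2+G\max_j\omega_j.\tag{25}$$

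The maximal inequality for each coordinate of $DW$ gives $P(\omega_j>y\sqrt n)\le2ne^{-y^2/2}$. Therefore

$$\|\Xi\|_{L^2}\le G^5d^3L^2H\le e^{7L},\qquad\|2\kappa^5\Xi'^2\|_{L^2}\le G^5d^2L.\tag{26}$$

*Step 2: The good event.* Let $\theta$ be constant in the window. Let $S'$ denote the Riccati solution of the model used in the current episode, and put
$$M=2\int_s^{s+H}\chi X^TS'D\,dW.$$
From (12), $(\hat\theta-\theta)V=\int\chi D\,dW\varphi^T-\theta$. Apply Lemma 4 with $y=25L$ to each row of this stochastic integral and to $M$. Together with the tail bound for $\omega_j$, this gives an event $\Omega_0$ with $P(\Omega_0^c)\le4e^{-24L}$ on which
$$\max_j\omega_j\le w:=8\sqrt{nL},\qquad M^2\le56L(1+4\kappa^2Y),$$
and, throughout the window,
$$\|(\hat\theta-\theta)V^{1/2}\|_F\le\sqrt{2n}+\sqrt{n(6d+50)L}\le\beta.$$

*Step 3: The episodes on $\Omega_0$.* Consider an episode $[\sigma,\sigma']$ with model $\theta'$. Since $\theta$ belongs to (13), $J(\theta')\le J(\theta)$. The determinant rule gives $V(\sigma')\le2V(\sigma)$, so

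$$\int_\sigma^{\sigma'}|(\theta-\theta')\varphi|^2dt\le\|(\theta-\theta')V(\sigma)^{1/2}\|_F^2\le4\beta^2.\tag{27}$$

With $F'$ the optimal closed-loop matrix of $\theta'$,
$$dX=F'X\,dt+(\theta-\theta')\varphi\,dt+D\,dW.$$
On any $[v_1,v_2]\subset[j,j+1]$, integration by parts and (4) give $|\int_{v_1}^{v_2}e^{(v_2-v)F'}D\,dW(v)|\le C\kappa w$. By variation of constants, (4) and (27), throughout the episode
$$|X|\le C\kappa^3(R_1+\beta+w)<R_2.$$
Thus the threshold $R_2$ is never reached in an episode.

By Itô's formula and (4),
$$d(X^TS'X)=\big[-|\varphi|^2+2X^TS'(\theta-\theta')\varphi+J(\theta')\big]dt+2X^TS'D\,dW.$$
Sum over the episodes and use (27) and the Cauchy–Schwarz inequality. The result is
$$Y\le HJ(\theta)+a+b\sqrt Y,\qquad a=C\kappa dLR_1^2,\quad b=C\kappa d^{3/2}L.$$
Hence $\sqrt Y\le b+\sqrt{HJ(\theta)+a}$. Since $J\le n\kappa$,

$$Y\le HJ(\theta)+2a+2b^2+C\kappa^{3/2}d^2L\sqrt H.\tag{28}$$

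*Step 4: The regulation phases on $\Omega_0$.* A nonempty phase starts at some $x$ with $|x|>R_1=2Gw$, and $|X|\ge R_1$ while it lasts. By (17) its length is at most $C\kappa^3|x|/R_1$. Since $Gw^2\le R_1^2$, (18) bounds its cost by $C\kappa^5|x|^2$. Adding these costs to (28) gives, on $\Omega_0$,
$$I(s,s+H)\le HJ(\theta)+C\kappa^5|X(s)|^2+\Xi_0,\qquad\Xi_0=G^5d^3L^2+C\kappa^{3/2}d^2L\sqrt H.$$

For a window that contains a jump, let $\Omega_0$ be empty. In both cases define
$$\Psi=2\kappa^5\Xi'^2+\Xi_0\mathbf 1_{\Omega_0}+\Xi\,\mathbf 1_{\Omega_0^c}.$$
Then (20)–(22) follow from the last bound and (24)–(26). In a window without jumps $E[\Xi\mathbf 1_{\Omega_0^c}]\le2e^{7L-12L}\le1$, which gives (23). □

*Proof of Theorem 2:* For 1), use one window with $H=T$. Apply (20) and (23), and note that $L\le C\kappa\log(\kappa dT)$.

For 2) and 3), use windows of lengths $H_i\ge H_*$ with $H_i=O(\log(i+1))$, ending at times $T_i$. Summing (21) bounds $\kappa^5\sum_{l\le i}|X(T_l)|^2$ by $\kappa^5|x_0|^2+2\sum_{l\le i}\Psi_l$. Summing (20) then gives
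$$I(0,T_i)-\int_0^{T_i}J(\theta(t))\,dt\le C\kappa^5|x_0|^2+C\sum_{l\le i}\Psi_l.$$

By (22), $\sum_lE\Psi_l^2/l^2<\infty$. By the martingale strong law, each $\Psi_l$ may be replaced by its conditional mean with a total error $o(i)$ a.s. It suffices to consider the times $T_i$, because $I(0,\cdot)$ is increasing, $J$ is bounded and $H_i=o(T_i)$.

For 2), take $H_i=H=H_*\lceil\tau^{2/3}\rceil$. At most $1+T/\tau$ windows before time $T$ contain a jump. By (22) and (23),
$$\mathcal R\le CG^6d^3L^2\Big(\frac1H+\frac H\tau\Big)+\frac{C\kappa^{3/2}d^2L}{\sqrt H}\quad\text{a.s.},$$
which implies the assertion.

For 3), let $H_i$ increase to infinity so slowly that also $H_i^2g(i)/i\to0$. By (23), the windows without jumps contribute $o(T)$. Before an integer time $T$ all window lengths are at most $H_T$. By (22), the windows with jumps contribute $O(g(T)H_T^2)=o(T)$. □

## V. PROOF OF THEOREM 3

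The unknown parameter is placed behind a low-pass filter. An input of moderate energy can then test it in only a small fraction of the directions before the instability takes effect.

Let $\ell=\lfloor\kappa/500\rfloor$, $\varepsilon=1/(4\ell)$ and $\lambda=1/(4\sqrt\ell)$. For an $m\times m$ orthogonal matrix $O$, let $\theta_O$ be the system

$$
\begin{aligned}
dx_1&=\tfrac14(U-x_1)\,dt+dW_1,\\
dx_j&=\tfrac14(x_{j-1}-x_j)\,dt+dW_j,\qquad2\le j\le\ell,\\
dz&=(\varepsilon z+\lambda Ox_\ell)\,dt+dW_0,
\end{aligned}\tag{29}
$$

with $x_j,z\in\mathbb R^m$. The remaining $n-(\ell+1)m$ coordinates are decoupled and have drift matrix $-I$.

**Lemma 6:** For every $O$, $\theta_O\in\mathcal C_\kappa$.

*Proof:* The norm bounds are clear, and the decoupled coordinates have Riccati solution $I/2$. After replacing $z$ by $O^Tz$, it suffices to treat the noise-free system with $m=1$ and $O=1$. Use the time $v=t/4$ and a unit initial state. Put
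$$c_j=\ell^{-1/2}(1+1/\ell)^{-(\ell+1-j)},\qquad\zeta=z+\sum_jc_jx_j.$$
Then $\sum c_j^2\le1$, $c_1\ge1/(e\sqrt\ell)$, $\zeta(0)^2\le2$, and $\dot\zeta=\zeta/\ell+c_1U$.

The input $U=-2\zeta/(\ell c_1)$ gives $\int\zeta^2\le\ell$ and $\int U^2\le4e^2\le30$. Furthermore $d(x_j^2)/dv\le x_{j-1}^2-x_j^2$, with $U$ in place of $x_{j-1}$ when $j=1$. Hence $\int x_j^2\le31$ for each $j$, and $\int z^2\le2\ell+62\ell$. The total cost in the time $t$ is at most $4(30+31\ell+64\ell)\le500\ell\le\kappa$. □

**Lemma 7:** Fix a controller, a time $s$, and a parameter path before $s$. Let $T_1=4\ell^2\log m$. On $[s,s+T_1]$ let the parameter be $\theta_O$, where $O$ is independent and Haar distributed. Then
$$P\big(I(s,s+T_1)<m^{\ell/2}\big)\le1/4.$$

*Proof:* Include the past in the seed and shift $s$ to zero. Put $\mathcal E=m^{\ell/2}$. Modify the controller by setting $U=0$ once $\int_0^t|U|^2$ reaches $\mathcal E$. This does not change the probability in question.

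*Step 1: Approximation of $x_\ell$.* Divide $[0,T_1]$ into $p=\lfloor m/(4\ell)\rfloor$ cells $[t_i,t_{i+1})$ of length $\delta$. Since $m\ge(500\ell)^6$,

$$\delta\le8\ell T_1/m\le m^{-1/3},\qquad1+T_1^2/2\le m/100.\tag{30}$$

On cell $i$, let $y(t)$ be the last block of the free response of the filter $(x_1,\dots,x_\ell)$ from its state at $t_i$. Then $y(t)$ is a linear combination of $x_1(t_i),\dots,x_\ell(t_i)$ with deterministic scalar coefficients.

The difference $x_\ell-y$ is the sum of an input term and a noise term. The kernel of the input term is $\frac14e^{-v/4}(v/4)^{\ell-1}/(\ell-1)!$, whose integral over $[0,\delta]$ is at most $\delta^\ell$. By Young's inequality, the energy of this term on $[0,T_1]$ is at most $\delta^{2\ell}\mathcal E\le1$. The filter generates a contraction semigroup, so the noise term has mean square at most $m\delta$. Thus

$$E\int_0^{T_1}|x_\ell-y|^2dt\le2+2m\delta T_1.\tag{31}$$

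*Step 2: A reference system.* Given the seed, both $x_\ell$ and $y$ are sums of a bounded process and a Gaussian process driven by $W_1,\dots,W_\ell$. Novikov's condition therefore holds on short intervals, and Girsanov's theorem can be used to remove or replace the term $\lambda Ox_\ell$ in (29).

Let $Q$ be the law of the seed and the state when that term is removed. It does not depend on $O$, because inserting $\lambda O'x_\ell$ yields the unique closed-loop law for any $O'$.

Let $\tilde P$ be the joint law of $O$, the seed and the state when the term is replaced by $\lambda Oy$. Up to time $t$, its density with respect to the product of Haar measure and $Q$ is

$$\exp\Big(\lambda\int_0^t(Oy)^T(dz-\varepsilon z\,dv)-\frac{\lambda^2}2\int_0^t|y|^2dv\Big).\tag{32}$$

By (30) and (31), the relative entropy of the true joint law $P$ satisfies

$$\mathrm{KL}(P\|\tilde P)=\frac{\lambda^2}2E\int_0^{T_1}|x_\ell-y|^2dt\le1+\frac{T_1^2}2\le\frac m{100}.\tag{33}$$

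*Step 3: Growth in the reference system.* At each $t_i$, $0\le i<p$, extend an orthonormal list measurably by $\ell$ new vectors so that its span contains $x_1(t_i),\dots,x_\ell(t_i)$. Call these vectors *queries* and their images under $O$ *answers*.

Up to time $t_i$, the density (32) depends on $O$ only through the earlier answers. Condition on the seed, the state path up to $t_i$, and those answers. By Bayes' formula, under $\tilde P$ the matrix $O$ is then Haar distributed subject to those answers. Hence the new answers form a uniform orthonormal frame in the orthogonal complement of the earlier ones.

Under $\tilde P$, the process
$$\tilde W(t)=z(t)-z(0)-\int_0^t(\varepsilon z+\lambda Oy)\,dv$$
is a Wiener process. Its path up to $t_i$ is a function of the conditioning variables. Its later increments are independent of these variables and of $O$. By induction on $i$, the seed, the sequence of answers, and $\tilde W$ are independent.

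Let $\mathcal V$ be the span of all the answers. It has dimension $p\ell\le m/4$, and it contains $Oy(t)$ for every $t<T_1$. Therefore
$$e^{-\varepsilon T_1}z(T_1)\in z(0)+\int_0^{T_1}e^{-\varepsilon t}d\tilde W(t)+\mathcal V.$$
Given the seed and $\mathcal V$, the projection of this vector on $\mathcal V^\perp$ has at least $3m/4$ independent Gaussian coordinates, each of variance at least one. Since $e^{\varepsilon T_1}=m^\ell$, the event $\mathcal A=\{|z(T_1)|\le m^\ell\}$ satisfies
$$\tilde P(\mathcal A)\le(2/\sqrt{2\pi})^{3m/4}\le e^{-m/6}.$$

*Step 4: Return to the true system.* The data-processing inequality for relative entropy and (33) give
$$P(\mathcal A)\le\frac{\mathrm{KL}(P\|\tilde P)+\log2}{\log(1/\tilde P(\mathcal A))}\le\frac1{10}.$$
If $I(0,T_1)<\mathcal E$, then $|z(t)|\le\sqrt{\mathcal E}$ for some $t\in[T_1-1,T_1]$. By (29),
$$|z(T_1)|\le2\sqrt{\mathcal E}+\sup_{T_1-1\le t\le T_1}|W_0(T_1)-W_0(t)|.$$
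The supremum exceeds $m$ with probability at most $4/m$. Also $2\sqrt{\mathcal E}+m\le m^\ell$, since $\ell\ge2$. Hence $P(I(0,T_1)<\mathcal E)\le1/10+4/m\le1/4$. □

*Proof of Theorem 3:* Note that $\ell/2\ge\kappa/2000$ and $T_1\le T_0$. Assertion 1) follows from Lemmas 6 and 7 with $s=0$ by fixing a suitable $O$.

For 2), draw a new independent $O$ at each multiple of $\max(\tau,T_0)$. Let $f_i$ be the fraction of the first $i$ intervals whose cost is at least $m^{\ell/2}$. By Lemma 7, $Ef_i\ge3/4$. Since $f_i\le1$, Fatou's lemma gives $E\limsup f_i\ge3/4$, and so
$$P(\limsup f_i\ge1/2)\ge1/2.$$
By Fubini's theorem the last inequality holds for some fixed sequence of matrices. This sequence defines the required path. □

## VI. CONCLUDING REMARKS

For the class considered here, ignorance of jumping parameters does not change the order of the jump rate that feedback can tolerate. It changes the ergodic cost, by an amount that is polynomial in the dimensions for fixed $\kappa$. The same mechanism accounts for the upper and the lower bounds on this cost. Testing $m$ inputs before the state grows requires a bandwidth that is a power of $m$, and the test signals may have to pass through a filter of order proportional to $\kappa$.

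Several limitations remain.

- Unlike the asymptotic result of [5], the theorems require known bounds on the parameters and a positive definite state weight.
- The absolute constants are large and have not been optimized.
- The regulator solves only convex problems, but no efficient algorithm is claimed for the minimization over (13).
- The exponent $1/3$ in Theorem 2-2) is not claimed to be optimal.
- Continuous drift is covered only to the extent of Remark 2, and observation noise is not treated.

## APPENDIX

*Proof of (4) and of compactness:* The identity in (4) is a rearrangement of (3). Also $K^TK=I+A^TS+SA$ gives $\|K\|^2\le1+2\kappa$.

Evaluating (3) at a unit eigenvector of $S$ with eigenvalue $\sigma$ gives $1\le2\sigma+\sigma^2$, so $S\ge I/3$. Along $\dot x=Fx$ the function $x^TSx$ decays at least at the rate $1/\kappa$. These two facts give the bound on $e^{tF}$.

Any sequence in $\mathcal C_\kappa$ has a subsequence along which both $\theta$ and $S(\theta)$ converge. The limit satisfies (3) with $I/3\le S\le\kappa I$. By the identity in (4), this $S$ is the stabilizing solution for the limiting pair. Thus $\mathcal C_\kappa$ is compact and $S$ is continuous on it. □

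*Proof of Lemma 4:* For each vector $a$, the process $\exp(a^TM-\frac12a^T(V-I)a)$ is a nonnegative supermartingale. Its average over a standard Gaussian $a$ is
$$(\det V)^{-1/2}\exp\big(\tfrac12M^TV^{-1}M\big),$$
which is a continuous nonnegative supermartingale with initial value one. The maximal inequality completes the proof. □

## REFERENCES

[1] Y. Abbasi-Yadkori and C. Szepesvári, "Regret bounds for the adaptive control of linear quadratic systems," in *Proc. Conf. Learning Theory*, 2011, pp. 1–26.

[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. Conf. Learning Theory*, 2020.

[3] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Proc. Conf. Learning Theory*, 2021, pp. 1114–1143.

[4] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws," *Ann. Probab.*, vol. 32, 2004.

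[5] T. E. Duncan, L. Guo, and B. Pasik-Duncan, "Adaptive continuous-time linear quadratic Gaussian control," *IEEE Trans. Automat. Contr.*, vol. 44, pp. 1653–1662, 1999.

[6] J. Eising, S. Liu, S. Martínez, and J. Cortés, "Data-driven mode detection and stabilization of unknown switched linear systems," arXiv:2303.11489, 2023.

[7] M. K. S. Faradonbeh and M. S. S. Faradonbeh, "Reinforcement learning policies in continuous-time linear systems," arXiv:2109.07630, 2021.

[8] Z. Guo, "Necessary and sufficient conditions for adaptive stabilizability of continuous-time Markov jump linear stochastic systems," arXiv:2610.34197, 2026.

[9] R. S. Hafshejani and M. K. S. Faradonbeh, "A comprehensive analysis of learning-based control policies for stochastic continuous-time systems," arXiv:2612.02657, 2026.

[10] N. Liu, C. Zhao, S. Tan, and J. Lü, "Optimal adaptive control of linear stochastic systems with quadratic cost function," arXiv:2409.09250, 2024.

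[11] Y. Luo, V. Gupta, and M. Kolar, "Dynamic regret minimization for control of non-stationary linear dynamical systems," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 6, 2022.

[12] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Automat. Contr.*, vol. 48, 2003.

[13] D. E. Miller, "Near optimal LQR performance for a compact set of plants," *IEEE Trans. Automat. Contr.*, vol. 51, 2006.

[14] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," in *Proc. Conf. Learning Theory*, 2022.

[15] J. R. Vale and D. E. Miller, "Step tracking in the presence of persistent plant changes," *IEEE Trans. Automat. Contr.*, vol. 56, 2011.
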